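\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{What labeled outliers are worth: minimax power of conformal out-of-distribution testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much power labeled outliers can add to out-of-distribution testing under finite-sample false discovery rate control. The benchmark is an oracle that knows the best of $M$ detectors and its best threshold. Let $d=\log M$, and suppose there are $k$ labeled outliers, $N\ge d$ expected outliers in the test set, and as many labeled inliers as test points. We show that the minimax loss of power is of order
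\[
\min\big\{(d/N)^{1/2},\ (d^2/(kN))^{1/3}\big\}+(d/N)^{2/3},
\]
plus a calibration cost of $N^{-1/2}$ up to logarithms. Labeled outliers thus start to help once $k$ exceeds $\sqrt{dN}$, and they eventually raise the exponent from $1/2$ to $2/3$, with no margin or modeling assumptions. We also obtain the rate for unequal sample sizes and for labeled outliers from a shifted distribution. One conformal procedure attains all these rates without knowing the shift. It randomizes between two combinations of a pair of detectors, and we prove that selecting a single detector cannot match it.
\end{abstract}

\section{Introduction}

\subsection{Conformal testing with a toolbox of detectors}

An analyst holds $n$ known inliers and wishes to find the outliers among $m$ unlabeled test points. Conformal p-values make this possible with any black-box detector, because the Benjamini--Hochberg procedure (BH)~\cite{bh} applied to them controls the false discovery rate (FDR) in finite samples~\cite{bates,mary}. The guarantee holds for every detector, but the power depends heavily on which one is used.

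Liang, Sesia and Sun~\cite{liang} studied this problem when $k$ labeled outliers are also available. Their integrative p-values use the labeled outliers to choose models from a toolbox and to re-weight the evidence. In experiments, these p-values often approach the power of an oracle that knows the best model, and sometimes exceed it. The accompanying theory compares weighted and unweighted p-values asymptotically, with the fitted models held fixed. It does not say how close any valid method can come to the oracle, how many labeled outliers are needed to make a difference, or whether choosing the best model is the right way to use them. We answer these three questions in the minimax sense.

\subsection{How much are labeled outliers worth?}

Let $\pi$ be the proportion of outliers in the test set, let $M$ be the number of detectors, and put
\[
d=\log M,\qquad N_-=\pi\min\{n,m\},\qquad N_+=\pi\max\{n,m\}.
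\]
The smallest worst-case loss of power relative to the oracle has two parts. The first is a calibration cost, equal to $N_-^{-1/2}$ up to logarithms. The second is the cost of not knowing the best detector, and it is shown in Table~\ref{tab:rates}.

\begin{table}[!htb]
\centering
\begin{tabular}{lll}
\toprule
Labeled outliers & Best valid procedure & Best selection rule ($m\ge n$)\\
\midrule
$k\le\sqrt{dN_-}$ & $(d/N_-)^{1/2}$ & $(d/N_-)^{1/2}$\\
$\sqrt{dN_-}\le k\le N_-$ & $(d^2/(kN_-))^{1/3}$ & $(d/N_-)^{1/2}$\\
$N_-\le k\le N_+$ & $(d/k)^{2/3}$ & $(d/k)^{1/2}$\\
$k\ge N_+$ & $(d/N_+)^{2/3}$ & $(d/N_+)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Minimax loss of power, up to constant factors and the additive calibration cost. Here $d\le N_-$, and the labeled outliers have the same law as the test outliers.}
\label{tab:rates}
\end{table}

One might expect labeled outliers to be irrelevant until they are about as numerous as the outliers hidden in the test set. In fact they matter much earlier, and in the second row the rate depends on both samples. The exponent $2/3$ is also unexpected, since in ordinary classification no method beats $1/2$ without assumptions on the noise. Finally, model selection misses both effects. For example, take $n=m$ and $d=N^{1/2}$, where $N=m\pi$. As $k$ grows from $N^{3/4}$ to $N$, the optimal loss falls from $N^{-1/4}$ to $N^{-1/3}$, while the best selection rule stays at $N^{-1/4}$ for every $k$.

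These distinctions concern rich toolboxes, such as finely discretized parametric families. If $M$ is only polynomial in the sample size, our results say that the loss is $N_-^{-1/2}$ up to logarithms, whatever $k$ is.

\subsection{Outline of this paper}

Section~\ref{sec:method} sets up the problem, describes the procedure and states its FDR guarantee. Section~\ref{sec:upper} bounds its loss of power. Section~\ref{sec:lower} gives the matching lower bound and the rate for selection rules. Section~\ref{sec:disc} discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}

Data-driven choice of conformal scores for FDR control has been developed in~\cite{liang,bonus,adadetect,automs,optcs,fullconf}. The closest power analysis is that of Marandon, Lei, Mary and Roquain~\cite{adadetect}, who prove upper bounds with square-root remainders for empirical risk minimization, without labeled outliers. Limits on the power of specific conformal pipelines are studied in~\cite{mary,hennhofer}, and different uses of a few labeled anomalies are compared empirically in~\cite{apartsin}. We are not aware of a previous minimax analysis of labeled outliers under FDR control. Our validity argument uses known devices. Pooling calibration and test data is from~\cite{bonus,adadetect}, tuning on a second batch of hidden inliers follows the cross-validation scheme of~\cite{adadetect}, and the final counting inequality is as in~\cite{weinstein}.

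Heller and Rosset~\cite{heller} and Nie and Wu~\cite{nie} showed that, with known distributions, a fixed rejection region can be suboptimal under FDR control. The optimal rule in~\cite{nie} randomizes between two regions. We use this effect to cancel estimation error. That two distant near-optimal models can be combined into a better one is the central idea of aggregation for strongly convex losses~\cite{audibert,lecue}. Bousquet and Zhivotovskiy~\cite{bousquet} carried it to classification with a reject option, and our use of a pair of detectors and their disagreement region is modeled on this line of work. Here the curvature comes from the FDR itself. It degenerates where outliers are scarce, and this degeneracy produces the intermediate regime in Table~\ref{tab:rates}.

Rates for learning under Neyman--Pearson or FDR constraints appear in~\cite{scott,blanchard,kalan2}, and Kalan and Kpotufe~\cite{kalan} give minimax rates for Neyman--Pearson transfer from shifted outliers. These works do not use labeled outliers and an unlabeled test batch together. Square-root bounds for learning from any two of the positive, negative and unlabeled samples are compared in~\cite{niu}. The last column of Table~\ref{tab:rates} has the same form as those bounds.

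\section{Conformal testing with pairs of detectors}\label{sec:method}

\subsection{Setting and benchmark}\label{sec:setting}

There are three independent samples. The $n\ge3$ labeled inliers are i.i.d.\ from $P_0$. The $k\ge0$ labeled outliers, denoted by $\cD^{\rm out}$, are i.i.d.\ from $Q$. The test set $\cD^{\rm test}$ contains the features of $m$ i.i.d.\ pairs $(X_i,Y_i)$, where $Y_i\sim\mathrm{Bernoulli}(\pi)$ is unobserved, $\pi\in(0,1/2]$, and $X_i\mid Y_i\sim P_{Y_i}$. We call $(P_0,P_1,Q)$ an \emph{instance}, and write $P=(1-\pi)P_0+\pi P_1$ and $s=n+m+k$. The shift of the labeled outliers is measured by $H^2(Q,P_1)=\int(\sqrt{dQ}-\sqrt{dP_1})^2$.

A procedure outputs a possibly randomized set $\cR$ of test points. Its false discovery proportion (FDP) is the fraction of inliers in $\cR$, taken to be zero if $\cR=\emptyset$, and the FDR is the expected FDP. Its \emph{power} is $\E[\sum_{i\in\cR}Y_i]/(m\pi)$. Fix $\alpha\in(0,1/2]$ and let $\gamma=(1-\pi)\alpha$, the FDR bound that BH attains at nominal level $\alpha$. A procedure is \emph{valid} if its FDR is at most $\gamma$ on every instance.

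A \emph{toolbox} consists of $M\ge2$ fixed measurable scores $g_1,\dots,g_M$. Its \emph{regions} form the family $\cA$ of sets $\{g_j>z\}$, with $z\in\mathbb Q\cup\{\pm\infty\}$; rational thresholds only serve to avoid measurability issues. The oracle power is
\[
\beta^*=\sup\{P_1(A): A\in\cA,\ P_0(A)\le\alpha P(A)\}.
\]
The constraint is the population form of the BH rule~\cite{gw}, so $\beta^*$ is the population version of the oracle in~\cite{liang}. The oracle and the procedure are held to the same level $\gamma$. For $h\ge0$, the minimax loss is
\begin{equation}\label{eq:minimax}
\mathcal L=\sup_{\text{toolboxes}}\ \inf_{\text{valid procedures}}\ \sup_{H(Q,P_1)\le h}\big(\beta^*-\text{power}\big).
\end{equation}
The first supremum also ranges over sample spaces. The procedure may depend on the toolbox, on $\pi$ and on $h$.

\subsection{Gaining power from disagreement}

A \emph{rule} is a function $\varphi$ with values in $[0,1]$; it flags a point $x$ with probability $\varphi(x)$. Define the measures
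\[
t=P_1,\qquad v=\tfrac{1-\pi}{\pi}P_0,\qquad r=t+v=P/\pi .
\]
In units of $m\pi$, the integrals $t(\varphi)$, $v(\varphi)$ and $r(\varphi)$ are the expected numbers of flagged outliers, inliers and points in the test set. The FDP of $\varphi$ is close to $v(\varphi)/r(\varphi)$, and the oracle's constraint reads $v(A)\le\gamma r(A)$.

Given two regions $A,B$ and a small $\kappa>0$, let
\begin{equation}\label{eq:phi}
\varphi^{\pm}=\one_{A\cap B}+(\tfrac12\pm\kappa)\one_{A\sd B},\qquad \varphi_\theta=\theta\varphi^++(1-\theta)\varphi^- .
\end{equation}
Put $\theta_+=\theta$, $\theta_-=1-\theta$, $\tau=t(A\sd B)$ and $D=r(A\sd B)$. Suppose we apply $\varphi^\pm$ to the whole test set with the size-biased probability $w_\pm=\theta_\pm r(\varphi^\pm)/r(\varphi_\theta)$. Direct computation gives
\begin{equation}\label{eq:identity}
\sum_\pm w_\pm\frac{v(\varphi^\pm)}{r(\varphi^\pm)}=\frac{v(\varphi_\theta)}{r(\varphi_\theta)},\qquad
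\sum_\pm w_\pm t(\varphi^\pm)=t(\varphi_\theta)+\frac{4\kappa^2\theta(1-\theta)}{r(\varphi_\theta)}\,\tau D .
\end{equation}
The average error rate is that of $\varphi_\theta$, and the power is larger by a multiple of $\tau D$.

This suggests looking at all regions that the data cannot tell apart from the oracle's. If they nearly coincide, any of them is nearly optimal. If two of them are far apart, the gain in~\eqref{eq:identity} can pay for the estimation error.

\subsection{The procedure and its FDR guarantee}

Given a group of regions and two samples, call a pair $A,B$ in the group \emph{spread} if, in each sample, $A\sd B$ contains at least a quarter as many points as the symmetric difference of any other pair in the group. We allow $A=B$. A spread pair always exists (Appendix~\ref{app:prelim}). Ties are broken by a fixed rule that sees only the group and the two unordered samples.

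Algorithm~\ref{alg:main} has two inputs besides $\alpha$. The first is a ceiling $\bar\alpha\in(\alpha,1)$, which may be as close to $\alpha$ as desired. The second is a working value $\underline\pi\in[0,1/2]$ for the proportion of outliers, which affects only the power. The running time is polynomial in $M$ and $s$.

\begin{algorithm}[!htb]
\caption{Conformal testing with pairs of detectors}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\ell=\min\{\lfloor n/3\rfloor,m\}$. Randomly split the labeled inliers into $\cD^{\rm tune}$ and $\cD^{\rm cal}$, each of size $\ell$, and a remainder $\cD^{\rm ref}$. Let $\cD^{\rm pool}=\cD^{\rm tune}\cup\cD^{\rm cal}\cup\cD^{\rm test}$.
\State \emph{First grouping.} Group the regions by the triple of numbers of points they contain from $\cD^{\rm ref}$, $\cD^{\rm out}$ and $\cD^{\rm pool}$. In each group, pick a pair that is spread for $\cD^{\rm out}$ and $\cD^{\rm pool}$.
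\State \emph{Second grouping.} Group the regions by their numbers of points from $\cD^{\rm ref}$ and $\cD^{\rm out}$ only. In each group, pick a pair that is spread for $\cD^{\rm out}$ and $\cD^{\rm ref}$.
\State Let $\cS$ contain the rules $\varphi^\pm$ in~\eqref{eq:phi} for all these pairs, with $\kappa=(\bar\alpha-\alpha)/20$.
\State Attach an independent mark $\xi\sim\mathrm{Uniform}(0,1)$ to each point $x$ of the pool; $\varphi$ flags the point if $\xi\le\varphi(x)$. Let $N^{\rm tune}_\varphi,N^{\rm cal}_\varphi,N^{\rm test}_\varphi$ count the flagged points in the three parts.
\State For each $\varphi\in\cS$, set $u_\varphi=\big(\sqrt{N_\varphi^{\rm tune}}+8\sqrt{\log s}\big)^2$ and
\[
\overline V_\varphi=\frac{m}{\ell}u_\varphi,\qquad
\underline R_\varphi=(N_\varphi^{\rm cal}+N_\varphi^{\rm test})-u_\varphi,\qquad
\underline T_\varphi=\underline R_\varphi-(1-\underline\pi)\overline V_\varphi .
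\]
Call $\varphi$ eligible if $\underline R_\varphi>0$ and $\alpha_\varphi:=\overline V_\varphi/\underline R_\varphi\le\bar\alpha$.
\State Find weights $w_\varphi\ge0$ on the eligible rules that maximize $\sum w_\varphi\underline T_\varphi$, subject to $\sum w_\varphi\le1$ and $\sum w_\varphi\alpha_\varphi\le\alpha$.
\State Draw one rule $\varphi$ with probability $w_\varphi$. With the remaining probability, output $\emptyset$.
\State \textbf{Output} the test points flagged by $\varphi$ if $(1+N^{\rm cal}_\varphi)/(1+\ell)\le\alpha_\varphi N^{\rm test}_\varphi/m$, and $\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

The last line is BH at level $\alpha_\varphi$, applied to the standard conformal p-values of the binary score given by the flags. The earlier lines treat calibration and test points symmetrically, so exchangeability is enough for validity.

\begin{theorem}\label{thm:fdr}
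Fix the test labels, and let $m_0$ be the number of test inliers. Suppose the labeled inliers and the test inliers are exchangeable conditional on all outliers, labeled or not. Then Algorithm~\ref{alg:main} has $\mathrm{FDR}\le\alpha m_0/m$, for every $\underline\pi$. In particular, it is valid.
\end{theorem}

\section{Finite-sample power analysis}\label{sec:upper}

Define
\begin{equation}\label{eq:ab}
a=\frac dk+h^2,\qquad b=\frac d{N_-},\qquad \psi(a,b)=\min\big\{b^{1/2},\,(ab)^{1/3},\,a^{2/3}\big\},
\end{equation}
with $a=\infty$ if $k=0$. The two parts of the loss are
\[
\rho=\psi(a,b)+\Big(\frac d{N_+}\Big)^{2/3},\qquad \eta=\sqrt{\frac{\log s}{N_-}} .
\]

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\alpha$ and $\bar\alpha$, with the following property. For every toolbox and every instance with $H(Q,P_1)\le h$, Algorithm~\ref{alg:main} with $\underline\pi\le\pi$ satisfies
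\[
\mathrm{power}\ge\beta^*-C(\rho+\eta+\pi-\underline\pi)
\qquad\text{and}\qquad \Pb[\mathrm{FDP}>\bar\alpha]\le C/s .
\]
\end{theorem}

The algorithm does not use $h$. Since $\psi(a,b)\le b^{1/2}$, misleading labeled outliers never make the bound worse than it is for $k=0$. If outliers are rare, in the sense that $\pi\lesssim\rho+\eta$, one can set $\underline\pi=0$ and need not know $\pi$ either. The second inequality shows that the power is not obtained by occasionally reporting a very inaccurate list. The proof also applies to any countable family $\cA$ of VC dimension $V\geq 1$, with $d=V\log s$.

The exponents have a short informal explanation. Take $n=m$ and $h=0$, and consider a spread pair in the oracle's group. The labeled outliers determine its power within $\sqrt{a\tau}$, and the other two samples determine it within $\sqrt{bD}$. By~\eqref{eq:identity}, the net loss is about
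\[
\max_{0\le\tau\le D\le1}\Big(\min\{\sqrt{a\tau},\sqrt{bD}\}-\tau D\Big).
\]
Without labeled outliers, the worst case has $D\asymp1$ and $\tau\asymp\sqrt b$. The two regions then disagree mostly on inliers, whose sampling noise hides the few outliers at stake. Labeled outliers are free of that noise, which is why so few of them are needed.

\section{Minimax lower bounds}\label{sec:lower}

\subsection{Arbitrary valid procedures}

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$, depending only on $\alpha$, such that whenever $N_-\ge C$,
\[
\mathcal L\ge c\min\big\{1,\ \rho+(N_-\log N_-)^{-1/2}\big\}.
\]
\end{theorem}

Together with Theorems~\ref{thm:fdr} and~\ref{thm:upper} for $\underline\pi=\pi$, this gives the main conclusion:
\[
\mathcal L\asymp\min\{1,\rho\}\qquad\text{whenever }\rho\ge\eta .
\]
If $\rho<\eta$, then $\mathcal L$ equals $N_-^{-1/2}$ up to logarithmic factors. Setting $h=0$ gives the middle column of Table~\ref{tab:rates}. In general, $k$ labeled outliers with shift $h$ are worth as much as $\min\{k,d/h^2\}$ unshifted ones.

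\subsection{Model selection is suboptimal}

A \emph{selection rule} always outputs the test points that lie in some region $A\in\cA$. The region may depend on all the data and on external randomness. This covers choosing one detector by any criterion and applying BH to its conformal p-values. Let $\mathcal L_{\rm sel}$ be defined as in~\eqref{eq:minimax}, with the infimum restricted to valid selection rules, and put
\[
\rho_{\rm sel}=\big(\min\{a,b\}+d/N_+\big)^{1/2}.
\]

\begin{theorem}\label{thm:sel}
There are constants $c,C>0$, depending only on $\alpha$, such that if $m\ge n$ and $N_-\ge C$, then
$c\min\{1,\rho_{\rm sel}\}\le\mathcal L_{\rm sel}\le C(\rho_{\rm sel}+\eta)$.
\end{theorem}

The integrative p-values of~\cite{liang} combine two scores, which may vary across test points, so they are not literally a selection rule. Theorem~\ref{thm:sel} supports the view that such combinations are needed.

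Power analyses often replace the FDR with the marginal FDR, the expected number of false rejections divided by the expected number of rejections. That substitution would hide the faster rates.

\begin{proposition}\label{prop:mfdr}
For some toolbox and some $c=c(\alpha)>0$, the following holds. If a procedure has marginal FDR at most $\gamma+\delta$ and power at least $\beta^*-\delta$ on every instance with $H(Q,P_1)\le h$, where $\delta\ge0$, then $\delta\ge c\min\{1,\rho_{\rm sel}\}$.
\end{proposition}

\section{Discussion}\label{sec:disc}

At the level of minimax rates, labeled outliers should always be used. They cannot harm validity or the rate, and they reduce the cost of not knowing the best detector as soon as $d/k+h^2$ falls well below $\sqrt{d/N_-}$. Their full value is obtained only by combining detectors.

Several issues remain. First, our bounds on the calibration cost differ by logarithmic factors. Second, when outliers are not rare, the optimal rate is proved only with an accurate lower bound on $\pi$. Third, Algorithm~\ref{alg:main} was designed to identify rates and has not been tested on data. Its constants are conservative and grow as $\bar\alpha\downarrow\alpha$, and it enumerates the toolbox, which is infeasible when $M$ is exponentially large. Finally, it is randomized and works on a whole batch, whereas integrative p-values also apply to a single test point. A practical method with the same guarantees would be valuable.

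\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Mathematical proofs}\label{app:proofs}

The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\alpha$ and $\bar\alpha$. In the lower bounds they depend only on $\alpha$.

\subsection{Preliminaries}\label{app:prelim}

\textbf{Concentration of square roots.} Let $S$ be a sum of independent $[0,1]$-valued variables. Alternatively, let $S$ count the flagged points in a uniformly random subset of fixed size of a finite population, where points are flagged independently with given probabilities. In both cases $\E e^{zS}\le\exp\{(e^z-1)\E S\}$ for all real $z$. The second case uses the fact that a continuous convex function of a sample sum has no larger mean without replacement than with replacement~\cite[Theorem~4]{hoeffding}. Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ then give the standard estimate
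\begin{equation}\label{eq:sqrt}
\Pb\big[\,|\sqrt S-\sqrt{\E S}|>\sqrt x\,\big]\le2e^{-x}.
\end{equation}

\textbf{Relative deviations.} Let $\hat\mu$ be the empirical measure of $j$ i.i.d.\ draws from $\mu$, and consider a countable class of sets with at most $\Gamma$ traces on any $2j$ points. By the relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem~5.1]{bbl}, with probability at least $1-2\delta$, every $E$ in the class satisfies
\[
|\hat\mu(E)-\mu(E)|\le2\sqrt{\max\{\mu(E),\hat\mu(E)\}\log(4\Gamma/\delta)/j},
\]
and therefore
\begin{equation}\label{eq:vc}
\big|\sqrt{\hat\mu(E)}-\sqrt{\mu(E)}\big|\le2\sqrt{\log(4\Gamma/\delta)/j}.
\end{equation}
For the sets $A\setminus A'$ with $A,A'\in\cA$, and $j\le s$, one may take $\Gamma=M^2(2s+1)^2$.

\textbf{Close measures.} Write $\mu\approx_y\nu$ if $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\lesssim\sqrt y$ for all $E=A\setminus A'$ with $A,A'\in\cA$. The relation is symmetric, and the subscripts add when two such relations are chained. If $\mu\approx_y\nu$, then
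\begin{align}
\nu(A\sd A')&\lesssim\mu(A\sd A')+y,\label{eq:dist}\\
|\nu(A)-\nu(A')|&\lesssim\sqrt{y\,\nu(A\sd A')}\qquad\text{whenever }\mu(A)=\mu(A').\label{eq:transfer}
\end{align}
The first bound is immediate. For the second, $\mu(A\setminus A')=\mu(A'\setminus A)$, so the square roots of $\nu(A\setminus A')$ and $\nu(A'\setminus A)$ differ by $O(\sqrt y)$. Multiplying by their sum gives~\eqref{eq:transfer}.

\textbf{Spread pairs exist.} The two samples define bounded integer-valued pseudometrics $d_1,d_2$ on a group, with diameters $L_1,L_2$. Take $A,B$ with $d_2(A,B)=L_2$. If $d_1(A,B)\ge L_1/4$, this pair is spread. Otherwise, choose $E$ in the group with $d_1(E,A)\ge L_1/2$, so that $d_1(E,B)\ge L_1/4$. One of the pairs $(E,A)$ and $(E,B)$ has $d_2\ge L_2/2$, and that pair is spread.

\subsection{FDR control}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Assume $m_0\ge1$. Condition on $\cD^{\rm ref}$, $\cD^{\rm out}$, the marked tuning points, the marked test outliers, the unordered collection of the $\ell+m_0$ marked inliers in $\cD^{\rm cal}\cup\cD^{\rm test}$, and the randomness used for the draw. This determines the drawn rule $\varphi$, its level $\alpha_\varphi$, and the number $j$ of flagged points among those $\ell+m_0$ inliers. By exchangeability, the number $V$ of flagged test inliers is hypergeometric, and $N^{\rm cal}_\varphi=j-V$. Vandermonde's identity gives, conditionally,
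\[
\E\frac{V}{1+N_\varphi^{\rm cal}}
=\frac{m_0}{\ell+1}\sum_{i=1}^{j}\binom{m_0-1}{i-1}\binom{\ell+1}{j-i+1}\Big/\binom{m_0+\ell}{j}\le\frac{m_0}{\ell+1}.
\]
The last line of the algorithm ensures that $\mathrm{FDP}\le\alpha_\varphi(\ell+1)V/\{m(1+N^{\rm cal}_\varphi)\}$. Hence $\mathrm{FDR}\le(m_0/m)\,\E\sum_\varphi w_\varphi\alpha_\varphi\le\alpha m_0/m$. Validity follows because $\E m_0=(1-\pi)m$.
\end{proof}

\subsection{Power analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The power bound is trivial unless $\eta$ is below a small constant, and we assume this when proving it. We may then replace $d$ by $\log(Ms)$. Indeed, this at most doubles $d$ if $M\ge s$, and if $M<s$ the new value of $\rho$ is $O(\eta)$. Put
\[
b_n=d/(n\pi),\qquad b_m=d/(m\pi),\qquad x=4\log s,\qquad \eta'=\eta+\pi-\underline\pi .
\]
Then $b=\max\{b_n,b_m\}$, and $x/(\ell\pi)\lesssim\eta^2$ because $\ell\ge\min\{n,m\}/5$.

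Fix $A^*\in\cA$ with $v(A^*)\le\gamma r(A^*)$, and write $t^*,v^*,r^*$ for its three masses. Note that $r^*\le t^*/(1-\gamma)\le2$. It suffices to prove the bound with $t^*$ in place of $\beta^*$.

\medskip\noindent\textbf{Step 1: A good event.}
Let $\hat t$ be the empirical measure of $\cD^{\rm out}$, and let $\hat v$ be $(1-\pi)/\pi$ times that of $\cD^{\rm ref}$. If $k=0$, statements about $\hat t$ are omitted. Let $\tilde t$ be the counting measure of the test outliers, divided by $m\pi$. Let $\tilde P_0$ be the empirical measure of the $2\ell+m_0$ inliers in the pool, and put $\tilde v=(1-\pi)\tilde P_0/\pi$ and $\tilde r=\tilde t+\tilde v$. Let $V_\varphi$ and $T_\varphi$ count the test inliers and test outliers flagged by $\varphi$. The following hold together with probability at least $1-C/s$.
\begin{enumerate}
\item[(E1)] $|\sqrt{m_0}-\sqrt{(1-\pi)m}|\le\sqrt x$.
\item[(E2)] For all $\varphi\in\cS$, the square roots of $N_\varphi^{\rm tune}$, $N_\varphi^{\rm cal}$, $V_\varphi$, $T_\varphi$ are within $\sqrt x$ of those of $\ell\tilde P_0(\varphi)$, $\ell\tilde P_0(\varphi)$, $m_0\tilde P_0(\varphi)$, $m\pi\tilde t(\varphi)$, respectively.
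\item[(E3)] For $\varphi=\one_{A^*}$ and all rules from the second grouping, the square roots of $\tilde t(\varphi)$ and $\tilde v(\varphi)$ are within $O(\eta)$ of those of $t(\varphi)$ and $v(\varphi)$.
\item[(E4)] $\hat t\approx_a t$, \ $\hat v\approx_{b_n}v$, \ $\tilde t\approx_{b_m}t$, \ $\tilde v\approx_{b_m}v$.
\end{enumerate}
The first three follow from~\eqref{eq:sqrt} and a union bound, since $|\cS|\le4s^3$. For (E2), condition on the labels, $\cD^{\rm ref}$, $\cD^{\rm out}$, the test outliers and the unordered pool inliers, but not on the marks; this fixes $\cS$. For (E3), note that the second grouping is independent of the pool.

For small $\eta$, (E1) implies $m_0\ge m/4$. Then (E4) follows from~\eqref{eq:vc}. For $\tilde t$ we apply it to the pairs $(X_i,Y_i)$ and the sets $E\times\{1\}$, and for $\tilde v$ we condition on the labels. For $\hat t$ we also use $|\sqrt{Q(E)}-\sqrt{P_1(E)}|\le H(Q,P_1)$. From now on we work on this event.

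\medskip\noindent\textbf{Step 2: The estimates are conservative and accurate.}
By (E2), $u_\varphi\ge1+N_\varphi^{\rm cal}$, and so $\underline R_\varphi\le N_\varphi^{\rm test}$. Every eligible rule therefore passes the final test. By (E1) and (E2), $\sqrt{V_\varphi}$ is within $2\sqrt x$ of $\{(1-\pi)m\tilde P_0(\varphi)\}^{1/2}$. Since $(1-\pi)m/\ell\ge1/2$ and $1+2\sqrt2<4$,
\[
\sqrt{V_\varphi}\le\sqrt{(1-\pi)m/\ell}\,\Big(\sqrt{N_\varphi^{\rm tune}}+\sqrt x\Big)+2\sqrt x\le\sqrt{(1-\pi)\overline V_\varphi}.
\]
Thus $\mathrm{FDP}\le\alpha_\varphi\le\bar\alpha$. This used only (E1) and (E2), which do not require $\eta$ to be small, so the second claim of the theorem is proved.

We also get $T_\varphi=N^{\rm test}_\varphi-V_\varphi\ge\underline T_\varphi$. Let $m\pi\cdot\mathrm{OPT}$ be the value of the linear program in line~7. Averaged over the draw, the number of true discoveries is then at least $m\pi\cdot\mathrm{OPT}\ge0$.

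Now suppose $\tilde r(\varphi)\lesssim1$. The bounds on square roots show that $u_\varphi/(\ell\pi)$ and $N_\varphi^{\rm cal}/(\ell\pi)$ both equal $\tilde P_0(\varphi)/\pi+O(\eta)$. They also give $V_\varphi/(m\pi)=\tilde v(\varphi)+O(\eta)$ and $T_\varphi/(m\pi)=\tilde t(\varphi)+O(\eta)$. Since $\ell\le m$,
\begin{equation}\label{eq:acc}
\frac{(1-\pi)\overline V_\varphi}{m\pi}=\tilde v(\varphi)+O(\eta'),\qquad
\frac{\underline R_\varphi}{m\pi}=\tilde r(\varphi)+O(\eta'),\qquad
\frac{\underline T_\varphi}{m\pi}=\tilde t(\varphi)+O(\eta').
\end{equation}
For a rule from the second grouping with $r(\varphi)\lesssim1$, (E3) shows that~\eqref{eq:acc} also holds with $v,r,t$ on the right.

\medskip\noindent\textbf{Step 3: The value of one pair.}
Let $(A,B)$ be a chosen pair. Let $(t^\circ,v^\circ,r^\circ)$ denote $(\tilde t,\tilde v,\tilde r)$ if it comes from the first grouping, and $(t,v,r)$ if it comes from the second. Suppose $r^\circ(A\cup B)\lesssim1$, let $\theta\in[1/4,3/4]$, and put
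\[
\tau=t^\circ(A\sd B),\qquad D=r^\circ(A\sd B),\qquad e=|t^\circ(\varphi_\theta)-t^*|+|v^\circ(\varphi_\theta)-v^*| .
\]
We claim that
\begin{equation}\label{eq:pair}
\mathrm{OPT}\ge t^*+c\,\tau D-C(e+\eta').
\end{equation}

Use the subscripts $\pm$ and $\theta$ for the integrals of $\varphi^\pm$ and $\varphi_\theta$ under these measures. Then $r_\pm\asymp r_\theta\asymp r^\circ(A\cup B)\ge D$. Let $K$ be a large constant. If $r_\theta\le K(e+\eta')$, then $t^*+\tau D\lesssim K(e+\eta')$, and~\eqref{eq:pair} follows from $\mathrm{OPT}\ge0$. So assume $r_\theta>K(e+\eta')$.

We first check eligibility. The constraint on $A^*$ gives $v_\theta\le\gamma r_\theta+2e$. Moreover,
\[
|\varphi^\pm-\varphi_\theta|\le2\kappa\one_{A\sd B}\le\frac{4\kappa}{1-2\kappa}\varphi^\pm\le\frac{\bar\alpha-\alpha}{4}\varphi^\pm .
\]
Hence $v_\pm\le\{\gamma+(\bar\alpha-\alpha)/4\}r_\pm+2e$. For large $K$, \eqref{eq:acc} gives $\underline R_{\varphi^\pm}>0$ and
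\[
(1-\pi)\alpha_{\varphi^\pm}\le\gamma+(\bar\alpha-\alpha)/4+O(1/K)\le(1-\pi)\bar\alpha .
\]
Both rules are therefore eligible.

Next, give them the weights $w_\pm=\theta_\pm\underline R_{\varphi^\pm}/(m\pi U)$, where $U=r_\theta+K'(e+\eta')$. By~\eqref{eq:acc}, for a large enough constant $K'$,
\[
\sum_\pm w_\pm\le\frac{r_\theta+C\eta'}{U}\le1,\qquad
(1-\pi)\sum_\pm w_\pm\alpha_{\varphi^\pm}\le\frac{\gamma r_\theta+2e+C\eta'}{U}\le\gamma .
\]
So the weights are feasible. As in~\eqref{eq:identity}, $\sum_\pm\theta_\pm r_\pm t_\pm=r_\theta t_\theta+4\kappa^2\theta(1-\theta)\tau D$, and thus
\[
\mathrm{OPT}\ge\frac{r_\theta t_\theta+\frac34\kappa^2\tau D-C\eta'r_\theta}{U}.
\]
Since $U\lesssim1$ and $r_\theta t_\theta/U\ge t_\theta-(U-r_\theta)$, this proves~\eqref{eq:pair}.

\medskip\noindent\textbf{Step 4: The first grouping.}
Let $(A,B)$ be the pair chosen in the group of $A^*$, and let $A'\in\{A,B\}$. The counting measure of the pool is $m\pi(\tilde t+\omega\tilde v)$, where $\omega=(2\ell+m_0)/\{(1-\pi)m\}\in[1/4,6]$. It gives the same mass to $A'$ and $A^*$. Therefore $\tilde r(A\cup B)\lesssim\tilde r(A^*)\lesssim1$, and
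\begin{equation}\label{eq:tied}
|\tilde t(A')-\tilde t(A^*)|=\omega\,|\tilde v(A')-\tilde v(A^*)| .
\end{equation}

Put $a'=a+b_m$. By (E4), $\hat t\approx_{a'}\tilde t$ and $\hat v\approx_b\tilde v$. The pair is spread for the pool, so $\tilde r(A'\sd A^*)\lesssim D$. It is spread for $\cD^{\rm out}$, so two applications of~\eqref{eq:dist} give $\tilde t(A'\sd A^*)\lesssim\tau+a'$. Also, $A'$ and $A^*$ have equal $\hat t$-mass and equal $\hat v$-mass. Applying~\eqref{eq:transfer} to each side of~\eqref{eq:tied} shows that both sides are $O(e_0)$, where
\[
e_0=\min\big\{\sqrt{a'(\tau+a')},\ \sqrt{bD}\big\}.
\]
Take $\theta=1/2$, so that $\varphi_\theta=(\one_A+\one_B)/2$. By (E3), $e\lesssim e_0+\eta$.

It remains to bound $Ce_0-c\tau D$. We always have $e_0\lesssim\sqrt b$. If $\tau\le a'$, then $e_0\lesssim a'$. If $\tau>a'$, then taking a geometric mean gives $e_0\lesssim(a'b\,\tau D)^{1/4}$, and $\tau\le D$ gives $e_0\lesssim(a'^2\tau D)^{1/4}$. We now use
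\begin{equation}\label{eq:young}
\sup_{z\ge0}\{C(yz)^{1/4}-cz\}\lesssim y^{1/3}
\end{equation}
to obtain
\[
Ce_0-c\tau D\lesssim\min\big\{\sqrt b,\ a'+(a'\min\{a',b\})^{1/3}\big\}.
\]
If $\psi(a',b)<\min\{1,\sqrt b\}$, then $a'\le\min\{1,\sqrt b\}$, which implies $a'\le\psi(a',b)$. As $t^*-\mathrm{OPT}\le1$, in all cases
\begin{equation}\label{eq:first}
t^*-\mathrm{OPT}\lesssim\eta'+\psi(a+b_m,b).
\end{equation}

\medskip\noindent\textbf{Step 5: The second grouping.}
Put $y=a+b_n$. We show that
\begin{equation}\label{eq:second}
t^*-\mathrm{OPT}\lesssim\eta'+y^{2/3},
\end{equation}
and may assume $y\le1$. Let $(A,B)$ be the pair chosen in the group of $A^*$, and let $A'\in\{A,B\}$. We have $\hat t\approx_y t$ and $\hat v\approx_y v$. The pair is spread, so~\eqref{eq:dist} gives $t(A'\sd A^*)\lesssim\tau+y$ and $v(A'\sd A^*)\lesssim D+y$. By~\eqref{eq:transfer},
\[
|t(A')-t^*|\lesssim\sqrt{y(\tau+y)},\qquad |r(A')-r^*|\lesssim\sqrt{y(D+y)} .
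\]
In particular $D\le r(A\cup B)\lesssim1+\sqrt D$, so $r(A\cup B)\lesssim1$.

Let $K$ be a large constant. If $D\le Ky$, take $\theta=1/2$, which gives $e\lesssim y$. If $D>Ky$, then $|r(\varphi_{1/2})-r^*|\le C\sqrt{yD}\le\kappa D/2$. Since $\varphi_\theta-\varphi_{1/2}=(2\theta-1)\kappa\one_{A\sd B}$, some $\theta\in[1/4,3/4]$ has $r(\varphi_\theta)=r^*$. This adjustment changes the $t$-mass by at most $(\tau/D)\,C\sqrt{yD}\le C\sqrt{y\tau}$.

In both cases $e\lesssim y+\sqrt{y\tau}\le y+(y^2\tau D)^{1/4}$. Now~\eqref{eq:pair} and~\eqref{eq:young} give~\eqref{eq:second}.

\medskip\noindent\textbf{Step 6: Conclusion.}
We may assume $\rho\le1$. If $b_m\le a$, then $\psi(a+b_m,b)\lesssim\psi(a,b)$. If $a<b_m\le b_n$, then $\psi(a+b_m,b)\lesssim b_m^{2/3}=(d/N_+)^{2/3}$. In these two cases we use~\eqref{eq:first}. Otherwise $a<b_m=b$ and $b_n=d/N_+$. Then $\psi(a,b)\ge\min\{1,a^{2/3}\}$, and we use~\eqref{eq:second}.

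Thus $\mathrm{OPT}\ge t^*-C(\eta'+\rho)$ on the good event. Its complement costs at most $C/s\lesssim\eta$ in power.
\end{proof}

\subsection{Lower bounds}

We specify $P_0$ and $P_1$ through measures $t$ and $v$ with total masses $1$ and $(1-\pi)/\pi$. Since $\gamma/(1-\gamma)\le2\gamma\le1-\pi$,
\begin{equation}\label{eq:room}
\frac{1-\pi}{\pi}-\frac{\gamma}{1-\gamma}\ge\frac{(1-\pi)^2}{\pi}\ge\frac12 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Steps 1--4 prove the bound involving $\rho$ by Assouad's method, up to an additive error. Step 5 proves the calibration bound, which absorbs that error.

\medskip\noindent\textbf{Step 1: A family of instances.}
Let $J=\lfloor\log_2M\rfloor\asymp d$. The sample space consists of two points, \emph{core} and \emph{rest}, and the $2J$ \emph{cells} $(j,\pm)$. For $\sigma\in\{+,-\}^J$, call the cell $(j,\sigma_j)$ good and its partner bad. Let $A_\sigma$ consist of the core and the good cells. The toolbox consists of the scores $\one_{A_\sigma}$, repeated if necessary.

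Take $p,D\in(0,c_0]$ and $\varepsilon\in(0,1/2]$, where $c_0$ is a small constant, and let $p_\pm=p(1\pm\varepsilon)$. Under $\sigma$, each good cell has $r$-mass $r_+/J$ and $t$-mass $p_+r_+/J$. Each bad cell has $r$-mass $r_-/J$ and $t$-mass $p_-r_-/J$. We use one of three choices:
\[
\text{(I) } r_\pm=D,\qquad\text{(II) } r_\pm=\frac{D}{1-p_\pm},\qquad\text{(III) } r_\pm=\frac{D}{1\pm\varepsilon}.
\]
In each case $D/2\le r_\pm\le2D$ and $|r_+-r_-|\lesssim\varepsilon D$.

The core receives all the remaining $t$-mass, so that $t^*:=t(A_\sigma)=1-p_-r_-$. Its $v$-mass is chosen to make $r^*:=r(A_\sigma)$ equal to $t^*/(1-\gamma)$; this mass is nonnegative for small $c_0$. The rest receives the remaining $v$-mass, which is at least $0.4$ by~\eqref{eq:room}. Then $v(A_\sigma)=\gamma r(A_\sigma)$, so $\beta^*\ge t^*$. The law that does not depend on $\sigma$ is $P$ under (I), $P_0$ under (II), and $P_1$ under (III).

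For a small constant $c_1$, we consider two designs.
\begin{enumerate}
\item[(a)] Suppose $p\varepsilon^2D\le c_1a$ and $p^2\varepsilon^2D\le c_1b$. Use (I) if $n\le m$, and (II) otherwise. If $k\ge1$ and $h^2\le d/k$, let $Q=P_1$, and likewise if $k=0$. Otherwise let $Q$ be the average of $P_1$ over $\sigma$. Then $H^2(Q,P_1)\lesssim p\varepsilon^2D\le2c_1h^2$, so $H(Q,P_1)\le h$.
\item[(b)] Suppose $\varepsilon^2D\le c_1d/N_+$. Use (III) with $Q=P_1$.
\end{enumerate}
Below, $\bar\E$ denotes expectation averaged over a uniform $\sigma$.

\medskip\noindent\textbf{Step 2: Good and bad cells are confused.}
Flipping $\sigma_j$ swaps the masses of two cells. In design (a), the squared Hellinger distance between the two laws of the whole data set is
\[
O\Big(\big\{kp\varepsilon^2D\,\one[Q=P_1]+N_-p^2\varepsilon^2D\big\}/J\Big).
\]
In design (b) it is $O(N_+\varepsilon^2D/J)$. For small $c_1$, the total variation distance is thus at most $1/2$.

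Let $m\pi W$ be the number of test points that are either rejected and in a bad cell, or not rejected and in a good cell. Fix a test index $i$ and a cell in pair $j$. Under every $\sigma$, $X_i$ falls in this cell with probability at least $\pi D/(2J)$. Given this event, the laws of the other data under the two values of $\sigma_j$ are within $1/2$ in total variation, and the correct decisions about $i$ are opposite. The two conditional error probabilities therefore sum to at least $1/2$. Summing over $i$ and the $2J$ cells, every procedure has
\begin{equation}\label{eq:assouad}
\bar\E W\ge D/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: Confusion costs power.}
Fix $\sigma$, and let $q=dt/dr$ be the conditional probability that a test point is an outlier. It equals $p_\pm$ on the cells and $0$ on the rest, and it is at least $1-\gamma\ge1/2$ on the core. For a rejection set $\cR$, define
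\[
R=\frac{|\cR|}{m\pi},\qquad T=\frac1{m\pi}\sum_{i\in\cR}q(X_i),\qquad
L=T-\lambda\Big(1-\frac TR\Big),\qquad \lambda=\frac{p\,r^*}{1-\gamma-p}\asymp p,
\]
with $L=0$ if $\cR=\emptyset$. Then $\E T$ is the power and $\E L=\E T-\lambda\,\mathrm{FDR}$.

Let $R_0,T_0,L_0$ be the same quantities for the set $\cR_0$ of test points in $A_\sigma$. Given that $\cR_0$ is nonempty, its expected FDP is $\gamma$. Hence
\begin{equation}\label{eq:L0}
\E L_0=t^*-\lambda\gamma\,\Pb[\cR_0\ne\emptyset]\le t^*-\lambda\gamma+C/(m\pi).
\end{equation}
Write $\Delta=R-R_0=\Delta_1+\Delta_2$, where $\Delta_1$ comes from the cells and $\Delta_2$ from the core and the rest. Since $q>p$ on $A_\sigma$ and $q<p$ elsewhere,
\begin{equation}\label{eq:linear}
T=T_0+p\Delta-G,\qquad G=\frac1{m\pi}\sum_{i\in\cR\sd\cR_0}|q(X_i)-p|\ \ge\ p\varepsilon W+p|\Delta_2| .
\end{equation}

Let $m\pi\mu$ and $m\pi\mu'$ be the numbers of test points in the cells and in the rest. Thus $|\Delta_1|\le W\le\mu$. Define
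\[
Z=|R_0-r^*|+|T_0-t^*|+|\mu-r_+-r_-|+\max\{1/4-\mu',0\}.
\]
Variance bounds, with Chebyshev's inequality for the last term, give $\E Z^2\lesssim1/(m\pi)$. Let $F$ be the event $\{Z\le c_0,\ |\Delta_2|\le1/10\}$. We claim that, for every $\cR$,
\begin{equation}\label{eq:lagr}
L-L_0\le-p\varepsilon W+Cp\Delta_1^2\one_F+CZ^2 .
\end{equation}

If $Z>c_0$, then $L-L_0+p\varepsilon W\le2\mu+\lambda\lesssim1+Z\lesssim Z^2$, and the claim holds. Assume now that $Z\le c_0$. By taking $c_0$ small, we make $\mu$ and $\lambda$ as small as needed and ensure $0.9\le R_0\le3$.

If $\Delta_2<-1/10$, then at least $m\pi/10$ core points are not rejected. Hence $L-L_0\le-1/20+\mu+\lambda\le-p\varepsilon W$.

If $\Delta_2\ge-1/10$, then $R\ge1/2$. By~\eqref{eq:linear}, $T/R-T_0/R_0=-\{G+\Delta(T_0/R_0-p)\}/R$, and so
\[
L-L_0\le p\Delta\Big(1-\frac\zeta R\Big)-G,\qquad
\zeta=\frac\lambda p\Big(\frac{T_0}{R_0}-p\Big)=R_0+O(Z).
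\]
The last equality is the reason for our choice of $\lambda$. There are two subcases.
\begin{itemize}
\item If $|\Delta_2|\le1/10$, the first term is $p\Delta\{\Delta+O(Z)\}/R\le4p\Delta_2^2+Cp(\Delta_1^2+Z^2)$. Here $4p\Delta_2^2\le p|\Delta_2|$, which is absorbed by $G$.
\item If $\Delta_2>1/10$, then $\Delta\ge1/20$ and $\zeta\ge1/2$, so $\Delta\zeta/R\ge1/130$. Hence $L-L_0\le p(\Delta_1-1/130)-p\varepsilon W\le-p\varepsilon W$.
\end{itemize}
This proves~\eqref{eq:lagr}.

A valid procedure has $\E L\ge\E T-\lambda\gamma$. Combining this with~\eqref{eq:assouad}, \eqref{eq:L0} and~\eqref{eq:lagr} yields
\begin{equation}\label{eq:master}
t^*-\bar\E T\ge\frac{p\varepsilon D}{4}-Cp\,\bar\E[\Delta_1^2\one_F]-\frac C{m\pi}.
\end{equation}

\medskip\noindent\textbf{Step 4: Choice of parameters.}
We have $\Delta_1^2\le\mu^2\lesssim D^2+Z^2$. Take $D=c_2\varepsilon$ with $c_2$ small. The right side of~\eqref{eq:master} is then at least $cp\varepsilon^2-C/(m\pi)$.

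Truncating $a$ and $b$ at $1$ replaces $\psi(a,b)$ by $\min\{1,\psi(a,b)\}$, so assume $a,b\le1$. Let $(p,\varepsilon)=c_0(p',\varepsilon')$, where
\[
(p',\varepsilon')=
\begin{cases}
(1,\ a^{1/3})&\text{if }a\le b,\\
(b/a,\ (a^2/b)^{1/3})&\text{if }b<a\le\sqrt b,\\
(\sqrt b,\ 1)&\text{if }a>\sqrt b.
\end{cases}
\]
In each case $p',\varepsilon'\le1$, $p'\varepsilon'^3\le a$, $p'^2\varepsilon'^3\le b$ and $p'\varepsilon'^2=\psi(a,b)$. So design (a) applies for small $c_2$. Design (b) applies with $p=c_0$ and $\varepsilon=c_0\min\{1,d/N_+\}^{1/3}$. The better of the two designs gives
\begin{equation}\label{eq:learn}
\mathcal L\ge c\min\{1,\rho\}-C/(m\pi).
\end{equation}

\medskip\noindent\textbf{Step 5: The calibration cost.}
Let $j=\log N_-$ and $\delta=(jN_-)^{-1/2}$. Take the sample space $\{1,2\}$, with all scores equal to $\one_{\{1\}}$. The first instance, with law $\Pb$, has $t(\{1\})=1$, $v(\{1\})=\gamma/(1-\gamma)$ and $Q=P_1$. Thus $\beta^*=1$. The second instance, with law $\Pb'$, keeps $Q$ and moves $t$-mass $\delta$ from point $1$ to point $2$. It keeps $v$ unchanged if $m\le n$, and keeps $r$ unchanged otherwise; the latter is possible by~\eqref{eq:room}.

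In the second instance, $dv/dr\ge\gamma(1+\delta/2)$ at both points when $N_-$ is large. Validity then forces $\gamma(1+\delta/2)\,\Pb'[\cR\ne\emptyset]\le\gamma$, so that $\Pb'[\cR=\emptyset]\ge\delta/3$.

The two laws of the data differ in only one sample, of size $\min\{n,m\}$. The likelihood ratio of one of its observations is $1+\chi$, where $\E\chi=0$, $|\chi|\lesssim\delta$ and $\E\chi^2\lesssim\pi\delta^2$. Since $j\delta\le1$, Taylor's theorem shows that the full likelihood ratio $\Lambda$ satisfies $\E\Lambda^{j+1}\le\exp(Cj^2\delta^2N_-)=e^{Cj}$. By H\"older's inequality,
\[
\Pb[\cR=\emptyset]\ge(\delta/3)^{1+1/j}\,(\E\Lambda^{j+1})^{-1/j}\gtrsim\delta .
\]
The test set contains at least $m\pi/2$ outliers except with probability at most $e^{-m\pi/8}$. The loss on the first instance is therefore at least $(c\delta-e^{-m\pi/8})/2\gtrsim\delta$.

Hence $\mathcal L\gtrsim\delta\ge1/(m\pi)$. Substituting this into~\eqref{eq:learn} gives $\mathcal L\gtrsim\min\{1,\rho\}$ as well.
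\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
For the upper bound, run Algorithm~\ref{alg:main} with $\underline\pi=\pi$ and $\bar\alpha=3\alpha/2$. Use only the first grouping, and take $A=B$ to be a fixed representative of each group. This is a selection rule, and the proof of Theorem~\ref{thm:fdr} shows that it is valid. In Step~4 of the proof of Theorem~\ref{thm:upper}, we still have $\tilde r(A\sd A^*)\lesssim1$. So~\eqref{eq:transfer} and~\eqref{eq:tied} give $e\lesssim\eta+\sqrt{\min\{a+b_m,b\}}$. This is $O(\eta+\rho_{\rm sel})$ because $b_m=d/N_+$, and~\eqref{eq:pair} gives the claim.

For the lower bound, if $\rho_{\rm sel}$ exceeds any fixed positive constant, then $\rho\gtrsim1$ and Theorem~\ref{thm:lower} applies. Otherwise, use the family from its proof with $p=D=c_0$ and $\varepsilon=c_3\rho_{\rm sel}$. For small $c_3$, design (a) applies if $\min\{a,b\}\ge d/N_+$, and design (b) applies if not.

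The regions of this toolbox are $\emptyset$, the whole space, and the sets $A_{\sigma'}$. When $Z\le c_0$, the first two have $|\Delta_2|>1/10$. So on $F$ the rule outputs some $A_{\sigma'}$, and $|\Delta_1|\le\sum_j|n_{j,+}-n_{j,-}|/(m\pi)$, where $n_{j,\pm}$ are the test counts of the cells. By Cauchy--Schwarz,
\[
\bar\E[\Delta_1^2\one_F]\le\frac{J(r_++r_-)}{m\pi}+(r_+-r_-)^2\lesssim\rho_{\rm sel}^2 ,
\]
where we used $m\pi=N_+$. Now~\eqref{eq:master} gives a loss of at least $c\rho_{\rm sel}-C\rho_{\rm sel}^2$, which suffices for small $\rho_{\rm sel}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mfdr}]
Assume $\delta\le1/4$. Use the same family with $p=D=c_0$ and $\varepsilon=c_3\min\{1,\rho_{\rm sel}\}$. The relations~\eqref{eq:assouad} and~\eqref{eq:linear} hold for every procedure, and they give
\[
\bar\E T-p\,\bar\E R\le t^*-\frac{p\,t^*}{1-\gamma}-\frac{p\varepsilon D}4 .
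\]
The marginal FDR bound gives $\bar\E R\le\bar\E T/(1-\gamma-\delta)\le\bar\E T/(1-\gamma)+C\delta$. Therefore
\[
\frac{p\varepsilon D}{4}\le\Big(1-\frac{p}{1-\gamma}\Big)(t^*-\bar\E T)+C\delta\lesssim\delta .\qedhere
\]
\end{proof}

\end{document}
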